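# Sharp limits for impropriety tests of large Gaussian vectors with unknown phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatelain, Le Bihan and Manton located the phase transition of Roy's impropriety test at the squared impropriety coefficient $\rho_c=1/(\gamma-1)$, where $\gamma=M/N$ is the ratio of sample size to dimension. Their samples share a phase reference. We determine how far this requirement can be relaxed, for Gaussian data with one improper component, an unknown covariance, and $\gamma$ tending to a finite limit larger than 2. Each sample is rotated by a phase, and the sequence of phases is only known to belong to a given set. Every spike a fixed amount above $\rho_c$ remains detectable if and only if this set has subexponential packing numbers. For an unknown carrier frequency and a fixed false alarm probability $\alpha$, the best worst-case power over all tests jumps from $\alpha$ to 1 at

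$$\rho_c\left[1+(1+o(1))\left(\frac{13(\gamma-2)^2}{2\gamma(\gamma-1)}\,\frac{\log N}{N}\right)^{1/3}\right].$$

A sharp constant is also obtained for phases that are constant on many long blocks. Both boundaries are attained by scanning an explicit function of the sample impropriety coefficients.

## I. Introduction

A centered random vector $\mathbf z\in\mathbb C^N$ is *proper* when $\mathbb E[\mathbf z\mathbf z^T]=\mathbf 0$, and *improper* otherwise. For Gaussian vectors, the departure from properness is measured by the *impropriety coefficients* $\lambda_1\ge\dots\ge\lambda_N$, which are unchanged by invertible complex linear maps [2]. Chatelain, Le Bihan and Manton [1] studied tests based on their sample versions when $N$ and the sample size $M$ grow proportionally. They identified $\rho_c=1/(\gamma-1)$ as the value of $\lambda_1^2$ above which the largest sample coefficient leaves the bulk.

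These tests need a phase reference that is stable over the whole record. Multiplying the $m$th sample by $e^{i\theta_m}$ changes neither the null distribution nor the Hermitian sample covariance, but it multiplies $\mathbb E[\mathbf z\mathbf z^T]$ by $e^{2i\theta_m}$. A carrier offset of a single Fourier bin can thus cancel the average on which the tests rely. Estimating the offset of an improper signal is classical in fixed dimension [3], and multiantenna detectors exist for known cycle frequencies [4]. We ask how much of the result of [1] survives when the phases are unknown, whatever test is used.

Our contributions concern one improper Gaussian component, an unknown covariance and $\lim\gamma\in(2,\infty)$. We first characterize the sets of phase sequences for which every spike above $\rho_c$ stays detectable. We then give upper and lower bounds on the excess over $\rho_c$ needed for detection. They match, constants included, for an unknown carrier frequency and for many long blocks with unknown phases. The lower bounds cover all tests, invariant or not.

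Section II evaluates the likelihood ratio just above the transition. Section III gives the general bounds, and Section IV applies them to three phase models. Earlier work is discussed in Section V, and Section VI concludes. The longer proofs are in the appendices.

## II. Impropriety coefficients under unknown phases

### A. Testing problem

Throughout, $\gamma=M/N$ converges to a limit in $(2,\infty)$, and

$$k=\gamma-1,\qquad \rho_c=\frac1k,\qquad c=\frac{4k}{\gamma^2},\qquad \kappa=\frac{\gamma(\gamma-1)}{6(\gamma-2)^2}.$$

The letter $C$ denotes positive constants that do not depend on $N$.

We observe the $M\times N$ matrix $\mathbf Z$ with rows $e^{i\theta_m}\mathbf z_m^T$. The $\mathbf z_m$ are i.i.d. centered Gaussian vectors whose real and imaginary parts have an unknown nonsingular joint covariance. The sequence $\theta$ belongs to a known nonempty set $\Theta\subset\mathbb R^M$. The hypotheses are

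$$H_0:\ \lambda_1=0,\qquad H_1(\varepsilon):\ \lambda_1^2\ge\rho_c(1+\varepsilon),\quad\lambda_2=0,\quad\theta\in\Theta .$$

By [1, Lemma 1], under either hypothesis,

$$\mathbf Z=\mathbf D_\theta[\mathbf y,\mathbf W]\,\mathbf G,\qquad \mathbf D_\theta=\operatorname{diag}(e^{i\theta_m}).\tag{1}$$

Here $\mathbf G$ is invertible and $\mathbf W$ is a standard proper Gaussian $M\times(N-1)$ matrix. The independent vector $\mathbf y$ has i.i.d. Gaussian entries with $\mathbb E|y_m|^2=1$ and $\mathbb Ey_m^2=\lambda_1$.

Let $\beta(\varepsilon,\alpha)$ be the supremum, over all tests of level $\alpha$, of the smallest power under $H_1(\varepsilon)$. It is at least $\alpha$ and is nondecreasing in $\varepsilon$.

The size of $\Theta$ is measured with the pseudometric

$$d(\theta,\theta')=\sqrt{1-\omega^2},\qquad \omega=\Big|\frac1M\sum_{m=1}^Me^{2i(\theta_m-\theta'_m)}\Big|.$$

We write $K(\delta)$ for the largest number of points of $\Theta$ at mutual distances at least $\delta$.

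Most statements are made in the regime

$$\varepsilon\to0,\qquad w:=N\varepsilon^3,\qquad\liminf\frac{w}{\log N}>0 .\tag{2}$$

They involve the quantity

$$\mathcal I=\kappa N\varepsilon^3+\tfrac1{12}\log N .$$

### B. Invariant statistics

View $\mathbb C^M$ as a real Euclidean space with $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}\mathbf u^\dagger\mathbf v$. Complex conjugation is then a symmetric involution $\mathbf J$. Its compression $\mathbf\Gamma_{\mathcal E}$ to a complex subspace $\mathcal E$ has eigenvalues $\pm l_n$, with $l_1\ge l_2\ge\dots\ge0$. When $\mathcal E$ is the column space of $\mathbf Z$, the $l_n$ are the sample impropriety coefficients. We set $r_n=l_n^2$.

We use the following change of variables. If $\mathbf A$ is positive definite on $\mathbb R^{2n}$ and $\mathbf v$ is uniform on the unit sphere, then

$$\frac{\mathbf A^{-1/2}\mathbf v}{|\mathbf A^{-1/2}\mathbf v|}\quad\text{has density}\quad(\det\mathbf A)^{1/2}\langle\mathbf u,\mathbf A\mathbf u\rangle^{-n}\tag{3}$$

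with respect to the uniform probability $d\mathbf u$.

From now on $\lambda=\sqrt{\rho_c(1+\varepsilon)}$. When $\lambda_1=\lambda$, (3) shows that the direction of $\mathbf y$ has density

$$\psi(\mathbf u)=(1-\lambda^2)^{M/2}\big(1-\lambda\langle\mathbf u,\mathbf J\mathbf u\rangle\big)^{-M}.$$

Our statistic is the average of $\psi$ over the unit sphere $S(\mathcal E)$ of $\mathcal E$:

$$L(\mathcal E)=\int_{S(\mathcal E)}\psi(\mathbf u)\,d\mathbf u=(1-\lambda^2)^{M/2}\sum_{j\ge0}\frac{(M)_{2j}}{(N)_{2j}}\lambda^{2j}Q_j .\tag{4}$$

Here $(x)_j$ is the rising factorial and $\sum_jQ_jx^j=\prod_n(1-xr_n)^{-1/2}$. The series is obtained by expanding $\psi$ and writing a uniform vector as a normalized Gaussian one. It shows that $L$ is nondecreasing in each $r_n$. Under $H_0$, the space $\mathcal E$ is uniformly distributed, so $\mathbb EL=1$.

### C. Behavior just above the phase transition

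**Proposition 1 (Likelihood ratio under a spike).** *Assume (2). Let $\mathcal E=\mathcal E_0+\mathbb C\mathbf y$, where $\mathcal E_0$ is uniformly distributed of dimension $N-1$ and $\mathbf y$ is a deterministic unit vector with $|\mathbf y^T\mathbf y|^2=\rho_c(1+\tau_N\varepsilon)$.*

1. *If $\tau_N\to\tau\in(0,\infty)$, then*
$$\log L=\kappa w\,p(\tau)+\tfrac1{12}\log N+o_P(w),\qquad p(\tau)=\frac{2\tau^3+3\tau^2-1}{4}.$$
2. *If $\tau_N\to\infty$, then $w^{-1}\log L\to\infty$ in probability.*

*Proof.* See Appendices A and B. ∎

Since $p(1)=1$, we have $\log L=(1+o_P(1))\mathcal I$ when $\tau_N\to1$. Passing to subsequences gives $\log L\ge(1-o_P(1))\mathcal I$ whenever $\liminf\tau_N\ge1$.

## III. Testing for impropriety

### A. A scan test

Take $K(\delta)$ points of $\Theta$ at mutual distances at least $\delta$. The *scan test* rejects $H_0$ if

$$L(\mathbf D_{\theta'}^{-1}\mathcal E)\ge K(\delta)/\alpha$$

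at one of these points $\theta'$. By Markov's inequality and the union bound, its level is at most $\alpha$ for every $N$ and every proper covariance.

### B. A bound for all tests

**Proposition 2 (Lower bound).** *Assume (2) and fix $a>1$. Let $d$ be the distance between two independent draws from a probability on $\Theta$, which may depend on $N$. Set*

$$\Delta=e^{a\mathcal I}\Pr(d<2\sqrt\varepsilon),\qquad\Xi=\mathbb E\big[(d^2-3\varepsilon)^{-1/2};\,d\ge2\sqrt\varepsilon\big].$$

*Then $\beta(\varepsilon,\alpha)\le\sqrt{\alpha(\Delta+2\Xi)}+o(1)$. If moreover $\Delta\to0$ and $\Xi\to1$, then $\beta(\varepsilon,\alpha)\le\alpha+o(1)$.*

*Proof.* See Appendix C. ∎

### C. Detection boundary

**Theorem 3 (Cost of unknown phases).** *Assume (2). The quantities $\alpha$, $\delta$ and $\Theta$ may depend on $N$.*

1. *If $\delta=o(\sqrt\varepsilon)$ and $\limsup\mathcal I^{-1}\log(K(\delta)/\alpha)<1$, the power of the scan test tends to 1 uniformly over $H_1(\varepsilon)$.*
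2. *If $\delta\ge2\sqrt\varepsilon$, $\alpha=o(\delta)$ and $\liminf\mathcal I^{-1}\log(K(\delta)/\alpha)>1$, then $\beta(\varepsilon,\alpha)\to0$.*

*Proof.* Consider any sequence of alternatives. By maximality, one of the scanned points satisfies $d(\theta,\theta')<\delta$. By (1), $\mathbf D_{\theta'}^{-1}\mathcal E=\mathcal E_0+\mathbb C\mathbf y'$, where $\mathbf y'=\mathbf D_{\theta-\theta'}\mathbf y$ and $\mathcal E_0$ is uniform and independent of $\mathbf y'$. Chebyshev's inequality gives

$$\frac{|\mathbf y'^T\mathbf y'|^2}{|\mathbf y'|^4}=\lambda_1^2(1-d^2)+O_P(N^{-1/2})\ge\rho_c\big(1+\varepsilon-o_P(\varepsilon)\big).$$

Proposition 1, applied conditionally on $\mathbf y'$, proves the first claim.

For the second, apply Proposition 2 to the uniform law on $K(\delta)$ separated points. Then $\Delta=e^{a\mathcal I}/K(\delta)$ and $\Xi\le2/\delta$. Both $\alpha\Delta$ and $\alpha\Xi$ tend to zero if $a$ is close enough to 1. ∎

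**Theorem 4 (Persistence of the threshold).** *The following statements are equivalent.*

1. *For every small fixed $\varepsilon>0$, there are tests whose false alarm probability and largest miss probability under $H_1(\varepsilon)$ both tend to zero.*
2. *For every fixed $\delta>0$, $\log K(\delta)=o(N)$.*

*Proof.* Under 2, choose $\varepsilon_N\to0$ so slowly that $\log K(\varepsilon_N)+\log N=o(N\varepsilon_N^3)$. Theorem 3 with $\delta=\varepsilon_N$ and $\alpha=1/N$ gives 1.

Under 1, a diagonal argument provides $\alpha_N\to0$ and $\varepsilon_N$ satisfying (2) such that $\beta(\varepsilon_N,\alpha_N)\to1$. Suppose that $\log K(\delta)\ge N/C$ along a subsequence, for some fixed $\delta$. Since $\mathcal I=o(N)$, Theorem 3 gives $\beta\to0$ along it, a contradiction. ∎

## IV. Some phase scenarios

### A. Unknown carrier frequency

**Theorem 5 (Exact boundary).** *Let $\Theta=\{(\nu m)_{m\le M}:\nu\in\mathbb R\}$. Let either $\alpha=N^{-b}$ with $b>0$, or $\alpha\in(0,1)$ be fixed and $b=0$. For fixed $h>0$, set*

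$$\varepsilon=\Big(\frac{h\log N}{\kappa N}\Big)^{1/3}.$$

*If $h>b+13/12$, then $\beta(\varepsilon,\alpha)\to1$, and a scan over $O(N^{7/6})$ frequencies achieves this. If $h<b+13/12$, then $\beta(\varepsilon,\alpha)-\alpha\to0$.*

*Proof.* Here $\mathcal I=(h+1/12)\log N$. Two frequencies whose difference modulo $\pi$ is $\nu\in[-\pi/2,\pi/2]$ satisfy

$$\omega=\Big|\frac{\sin M\nu}{M\sin\nu}\Big|,\qquad d\asymp\min(1,M|\nu|).$$

Hence $K(N^{-1/6})\asymp N^{7/6}$. As $N^{-1/6}=o(\sqrt\varepsilon)$, Theorem 3 gives the first claim.

Now draw the frequency uniformly on $[0,\pi)$. Then $\Pr(d<2\sqrt\varepsilon)=N^{-7/6+o(1)}$. Differences $|\nu|\le M^{-1/2}$ contribute $O((M\varepsilon)^{-1/2})=o(1)$ to $\Xi$, and $d\to1$ uniformly over the others. Thus $\Xi\to1$. If $h<b+13/12$ and $a$ is close to 1, then $\alpha\Delta\to0$. Use the first part of Proposition 2 when $b>0$, and the second when $b=0$. ∎

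Two comments help to read this result.

- The constant is $13/12=1+1/6-1/12$. The first term counts the $M$ Fourier bins. The second arises because frequencies must be resolved to a fraction $\sqrt\varepsilon$ of a bin. The third is the logarithmic term of $\mathcal I$.
- In the coherent model of [1], $\Theta=\{0\}$ and $K\equiv1$. For $b>1/12$, Theorem 3 places the boundary at $h=b-1/12$. At these levels, not knowing the frequency therefore adds exactly $7/6$ to $h$.

### B. Phases constant on blocks

**Corollary 6 (Blocks).** *Let $\Theta$ consist of all sequences that are constant on each of $B$ given blocks of equal length. Fix $\alpha\in(0,1)$ and $h>0$. If $B\to\infty$, $B=o(N)$ and*

$$\varepsilon=\Big(\frac{hB\log(N/B)}{\kappa N}\Big)^{1/3},$$

*then $\beta\to1$ for $h>1/6$ and $\beta\to\alpha$ for $h<1/6$. If instead the block length stays bounded, the statements of Theorem 4 fail.*

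*Proof.* A grid on the block phases gives $K(\delta)\le(C/\delta)^B$. Now draw these phases independently and uniformly. If $d<\delta$, the vector of phase differences modulo $\pi$ lies within Euclidean distance $C\delta\sqrt B$ of one of $C/\delta$ constant vectors. Comparing volumes gives

$$\Pr(d<\delta)\le(C\delta)^{B-1}.$$

Thus $K(\delta)\ge(C\delta)^{1-B}$, which proves the last claim.

In the first case, (2) holds, $\mathcal I\sim hB\log(N/B)$ and $\log(1/\varepsilon)\sim\frac13\log(N/B)$. For $h>1/6$, use Theorem 3 with $\delta=(B/N)^{1/6}$. For $h<1/6$, the displayed bound gives $\Delta\to0$ when $a$ is close to 1. It also bounds $\mathbb Ed^{-2}$. Since $d\to1$ in probability, $\Xi\to1$, and Proposition 2 applies. ∎

### C. Slow drift

**Corollary 7 (Lipschitz phase).** *Let $\Theta$ consist of the sequences $\theta_m=\varphi(m/M)$ with $\varphi$ 1-Lipschitz on $[0,1]$. Let $\alpha=N^{-b}$ with $b>1/7$. Then $\beta\to1$ if $\varepsilon\to0$ and $N^{2/7}\varepsilon\to\infty$, whereas $\beta\to0$ if $N^{2/7}\varepsilon$ is a small enough positive constant.*

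*Proof.* We have $d^2=2M^{-2}\sum_{m,m'}\sin^2(x_m-x_{m'})$ with $x=\theta-\theta'$, and $|x_m-x_{m'}|\le2$. So $d^2$ is comparable to the empirical variance of $x$. The classical entropy bounds for Lipschitz functions give $\log K(\delta)\asymp1/\delta$ for $1/M\ll\delta\ll1$. (Use a uniform approximation for the upper bound, and signed bumps of zero mean for the lower one.) Apply Theorem 3 with $\delta=N^{-1/7}$, then with $\delta=2\sqrt\varepsilon$. ∎

## V. Relation with existing work

### Results for coherent samples

For canonical correlation analysis, the transition is established in [5], and the law of a critical outlier in [6]. Johnstone and Onatski [7] give the power envelope of eigenvalue tests at a fixed subcritical spike. Second moment lower bounds for two-view models appear in [8]. None of these includes a search over phases. The boundaries of Section IV lie outside the critical window $\varepsilon=O(N^{-1/3})$, but closer to $\rho_c$ than any fixed spike.

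### The logarithmic term

For Wigner matrices, the near-critical spherical integral is analyzed in [9], [10], where a correction $\frac1{12}\log N$ already appears. These works give the null law of the likelihood ratio. As noted in [9], contiguity fails there, so its law under the alternative does not follow directly. Proposition 1 works under the alternative and allows a mismatched spike, which the scan requires.

### Borrowed tools

The moment argument of Appendix A adapts that of Bourgade, Mody and Pain [11] to the Jacobi weight. The determinant equation of Appendix B follows the perturbation approach of [5], [6]. In Appendix C, the null mixture is of Kiefer–Schwartz type [12], and truncating the likelihood ratio is the device of channel resolvability [13]. From [1] we use the canonical form and the null distribution results, but not the theorem on spiked alternatives.

## VI. Concluding remarks

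For one improper Gaussian component and $\lim\gamma\in(2,\infty)$, the threshold of [1] tolerates any phase uncertainty of subexponential size, and no more. For an unknown frequency or many long blocks, the remaining cost is known to leading order. These statements are asymptotic, and their accuracy at moderate $N$ has not been assessed.

The scan has polynomial size for an unknown frequency, but its size is exponential in the number of blocks. We do not know whether a faster test reaches the latter boundary. We have not determined the boundary of the test that scans $r_1$ alone, nor treated several improper components.

## Appendix A. Estimates under the null hypothesis

Let $r^0_1\ge\dots\ge r^0_n$, with $n=N-1$, be the squared coefficients of $\mathcal E_0$. Two known facts are used.

- Their joint density on $[0,1]^n$ is proportional to $\prod_i(1-r_i)^{(M-2n-1)/2}\prod_{i<j}|r_i-r_j|$ [1, Prop. 2].
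- $r_1^0\le c+O_P(N^{-2/3})$ [1, Thm. 8], [14]. The case of even dimension suffices, since $r_1$ increases with the subspace.

The limiting density in [1, Thm. 3] is $f(r)=\gamma\sqrt{r(c-r)}/(2\pi r(1-r))$ on $(0,c)$. With $\sigma(z)=\gamma\sqrt{z(z-c)}$, set

$$\mathfrak m(z)=\int\frac{f(r)\,dr}{z-r}=\frac{(\gamma-2)z-\sigma(z)}{2z(1-z)},\qquad\tilde{\mathfrak m}(z)=\frac{\gamma-2}{1-z}-\mathfrak m(z),$$

and $U(z)=\int\log(z-r)f(r)\,dr$. For any array of $n$ points, define

$$G=\sum_i\frac1{z-r_i},\qquad X=G-N\mathfrak m,\qquad\tilde X=G-N\tilde{\mathfrak m},\qquad Y=\sum_i\log(z-r_i)-NU .$$

Thus $Y'=X$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Lemma 8 (Null estimates).** *The array $r^0$ has the following properties.*

1. *For fixed $A$, $\|X(x+i\eta)\|\le C/\eta$ if $0<\eta\le4$ and $|x-c|\le\min\{A\eta,c/2,(1-c)/2\}$.*
2. *Under (2), $\operatorname{Re}Y(c+i\varepsilon^2)=\frac12\log\varepsilon+O_P(\sqrt{\log N})$.*

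*Proof.* Integrate by parts against the joint density, using the vector field

$$\xi_z(r)=\frac{r(1-r)}{z-r}=\frac{z(1-z)}{z-r}+z+r-1,$$

which vanishes at 0 and 1. For smooth $F$, this gives

$$\mathbb E[\mathcal D(z)F]=-2\,\mathbb E\sum_i\xi_z(r_i)\,\partial_iF,\tag{5}$$

where $\mathcal D=z(1-z)(G^2-G')-(M-2n-1)zG+n(M-n)$. Put

$$P=z(1-z)X\tilde X=z(1-z)G^2-(M-2N)zG+N(M-N).$$

Then

$$\mathcal D=P-z(1-z)G'-zG+O(N).\tag{6}$$

*Part 1.* In the stated region, $|z(1-z)|\asymp1$, $|\operatorname{Im}\mathfrak m|\ge\sqrt\eta/C$ and $|\mathfrak m-\tilde{\mathfrak m}|\le C\sqrt\eta$. The three terms of $\tilde X=G+N\mathfrak m+N(\gamma-2)/(z-1)$ have negative imaginary parts. Hence

$$|\tilde X|\asymp|X|+N\sqrt\eta,\qquad\sum_i|z-r_i|^{-2}=\frac{|\operatorname{Im}G|}\eta\le\frac{|\tilde X|}\eta .\tag{7}$$

By (6) and (7), $|P-\mathcal D|\le C|\tilde X|/\eta$. Moreover $|\partial_iP|\le C|\tilde X||z-r_i|^{-2}$, so (5) gives $|\mathbb E\mathcal D\bar P|\le C\eta^{-2}\|\tilde X\|^2$. Therefore

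$$\|P\|^2\le C\eta^{-2}\|\tilde X\|^2+C\eta^{-1}\|\tilde X\|\,\|P\|,$$

that is, $\|P\|\le C\|\tilde X\|/\eta$. By (7) and Jensen's inequality, $\|P\|\ge\|X\|\,\|\tilde X\|/C$. This proves part 1.

*Part 2.* On the circle $|z|=2$, we have $\operatorname{Re}(z\tilde X)\ge N/C$, so $|\tilde X|\asymp N$. The same argument then gives $\|X\|\le C$ there. Consequently,

$$Y(c+3i)=\frac1{2\pi i}\oint_{|z|=2}\log(c+3i-z)X(z)\,dz=O_P(1).$$

Now let $z=c+i\eta$ with $\varepsilon^2\le\eta\le3$. Substitute in (6) the relations

$$P=z(1-z)X^2-N\sigma X,\qquad z(1-z)\mathfrak m'=-\sigma'/2+O(1).$$

Part 1 and Cauchy's formula give $\mathbb E(|X|^2+|X'|)\le C\eta^{-2}$. We obtain

$$X=\frac1{4(z-c)}-\frac{\mathcal D}{N\sigma}+e,\qquad\mathbb E|e|\le C\big(\eta^{-1/2}+N^{-1}\eta^{-5/2}\big).\tag{8}$$

Since $\varepsilon^2\ge N^{-2/3}$, the integral of $e$ over $\eta$ is $O_P(1)$.

Let $z'=c+i\eta'$ with $\eta\le\eta'\le3$. As $1/\eta'\le N\sqrt{\eta'}$, we have $|\partial_i\mathcal D(z')|\le C|\tilde X(z')||z'-r_i|^{-2}$. Also $\|\tilde X(z)\|\le CN\sqrt\eta$. From (5), (7) and the Cauchy–Schwarz and Hölder inequalities,

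$$\big|\mathbb E\mathcal D(z)\overline{\mathcal D(z')}\big|\le\frac{C\,\mathbb E\big[|\tilde X(z)|^{1/2}|\tilde X(z')|^{3/2}\big]}{\eta^{1/2}\eta'^{3/2}}\le\frac{CN^2}{\eta^{1/4}\eta'^{3/4}} .$$

The integral of $\mathcal D/(N\sigma)$ thus has second moment at most

$$C\iint_{\varepsilon^2\le\eta\le\eta'\le3}\eta^{-3/4}\eta'^{-5/4}\,d\eta\,d\eta'\le C\log N .$$

Integrating (8) between $c+3i$ and $c+i\varepsilon^2$ completes the proof. ∎

Call a random array of $n$ points in $[0,1]$ *regular* if its largest point is at most $c+o_P(\varepsilon^2)$ and $X(c+\varepsilon^2\zeta)=o_P(N\varepsilon)$ for each fixed $\zeta$ with $\operatorname{Im}\zeta>0$.

Since $\varepsilon^{-2}=N\varepsilon/w$, the array $r^0$ is regular. The condition on $X$ is preserved if the counting function of the array changes by a bounded amount, because $G$ then changes by $O(1/\operatorname{Im}z)$.

**Lemma 9 (Regular arrays).** *Assume (2). For a regular array, uniformly for $z=c+\varepsilon^2\zeta$ with $\zeta$ in a compact subset of $\mathbb C\setminus(-\infty,0]$,*

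$$\sum_i|z-r_i|^{-2}=O_P(N/\varepsilon),\qquad X(z)=o_P(N\varepsilon),\qquad Y(z)-Y(c+i\varepsilon^2)=o_P(w).$$

*With probability tending to one, the largest point exceeds $c-\varepsilon^2$.*

*Proof.* With probability tending to one, $|z-r_i|\ge|c+i\varepsilon^2-r_i|/C$ for all $i$. Since $|\operatorname{Im}G(c+i\varepsilon^2)|=O_P(N\varepsilon)$, the first bound follows. Together with $|\mathfrak m'|\le C/\varepsilon$, it shows that $X/(N\varepsilon)$ has a Lipschitz constant $O_P(1)$ in $\zeta$. Convergence at nonreal points then gives the second bound, and integration gives the third.

If no point exceeds $c-\varepsilon^2$, a termwise comparison gives

$$|\operatorname{Im}G(c+i\varepsilon^2/16)|\le\tfrac18|\operatorname{Im}G(c+i\varepsilon^2)|.$$

By regularity and the square root behavior of $\mathfrak m$, the ratio of these two imaginary parts tends to $1/4$. ∎

## Appendix B. Proof of Proposition 1

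For $u>k^{-1/2}$, put $s(u)=(ku+1/u)/\gamma$. At $s=s(u)$, direct substitution gives

$$s\,\mathfrak m(s^2)=\frac{\gamma ku}{k^2u^2-1},\qquad s\,\tilde{\mathfrak m}(s^2)=\frac{\gamma u}{1-u^2}.\tag{9}$$

Integrating the first identity and matching at infinity gives

$$\tfrac12U(s^2)=k\log(ku)-\tfrac{k-1}2\log(k^2u^2-1)-\log\gamma .\tag{10}$$

For $x>0$, let $s_x=s(u)$ with $u^2=\rho_c(1+x\varepsilon)$. Then

$$s_x^2=c\left(1+\frac{x^2\varepsilon^2}{4(1+x\varepsilon)}\right).$$

**Lemma 10 (Spherical integral).** *Assume (2) and fix $\tau>0$. Suppose that $r_1=s_\tau^2+o_P(\varepsilon^2)$ and that $(r_2,\dots,r_N)$ is regular, with function $Y=Y_1$. Then*

$$\log L=\kappa w\,p(\tau)+\tfrac12\log(1/\varepsilon)-\tfrac12Y_1(s_\tau^2)+o_P(w).$$

*Proof.* Take $s=l_1+1/(N\varepsilon)$, so that $s=s_\tau+o_P(\varepsilon^2)$. Let $V=\langle\mathbf v,(s-\mathbf\Gamma_{\mathcal E})^{-1}\mathbf v\rangle$ with $\mathbf v$ uniform on $S(\mathcal E)$. By (3), applied to $s-\mathbf\Gamma_{\mathcal E}$,

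$$L=(1-\lambda^2)^{M/2}\prod_n(s^2-r_n)^{-1/2}\;\mathbb E_{\mathbf v}\frac{V^{M-N}}{(\lambda+(1-\lambda s)V)^M}.$$

The last fraction is largest at $V_*=k\lambda/(1-\lambda s)$. Hence

$$\log L=N\Phi(s)-\tfrac12\log(s^2-r_1)-\tfrac12Y_1(s^2)+\log\mathbb E_{\mathbf v}\Psi(V/V_*),\tag{11}$$

where

$$\Phi(s)=\tfrac\gamma2\log(1-\lambda^2)+k\log V_*-\gamma\log(\gamma\lambda)-\tfrac12U(s^2),\qquad\Psi(v)=v^{M-N}\Big(\frac{\gamma}{1+kv}\Big)^M .$$

*The leading term.* By (10),

$$\Phi(s_1)=\frac{\gamma-2}2\log\frac{\gamma-2+k\varepsilon}{\gamma-2-\varepsilon}-\frac\gamma2\log(1+\varepsilon)=\kappa\varepsilon^3+O(\varepsilon^4).$$

Next, $\Phi'(s)=V_*-s\,\mathfrak m(s^2)$. By (9), locally uniformly in $x$,

$$\Phi'(s_x)=\frac{\gamma^2\sqrt k\,(1+x)\varepsilon}{2(\gamma-2)^2}+O(\varepsilon^2),\qquad\frac{ds_x}{dx}=\frac{\sqrt k\,x\varepsilon^2}{2\gamma}+O(\varepsilon^3).\tag{12}$$

The product is $\frac32\kappa x(1+x)\varepsilon^3+O(\varepsilon^4)$. Integrating from 1 gives $N\Phi(s)=\kappa w\,p(\tau)+o_P(w)$.

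*The expectation.* The derivative of $N^{-1}\log\Psi$ is $k(1-v)/(v(1+kv))$, and $\Psi(1)=1$. So $\Psi\ge1/C$ for $|v-1|\le N^{-1/2}$, $\int_0^2\Psi\le CN^{-1/2}$, and $\Psi\le e^{-N/C}$ on $[2,\infty)$. Let $v_1,v_2$ be the coordinates of $\mathbf v$ on the eigenvectors associated with $l_1,l_2$.

Write $V=N\varepsilon v_1^2+(1-v_1^2)V'$, where $V'$ is the same quadratic form on the sphere of the remaining coordinates and is independent of $v_1$. Given the spectrum, Lemma 9 shows that $V'$ has mean $s\,\mathfrak m(s^2)+o_P(\varepsilon)$ and variance $O_P(1/(N\varepsilon))=o_P(\varepsilon^2)$. By (12), $V_*-V'\asymp\varepsilon$ with conditional probability at least $1/2$. On that event, the condition $|V/V_*-1|\le N^{-1/2}$ asks $Nv_1^2$ to fall in an interval of length $\asymp N^{-1/2}/\varepsilon$. This interval lies in a fixed compact subset of $(0,\infty)$. Therefore, with probability tending to one,

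$$\mathbb E_{\mathbf v}\Psi\ge\frac{N^{-1/2}}{C\varepsilon}=\frac1C\sqrt{\varepsilon/w}.$$

For an upper bound, write similarly

$$V=a_1v_1^2+a_2v_2^2+(1-v_1^2-v_2^2)V'',$$

with $V''$ independent of $(v_1,v_2)$. Here $a_1=N\varepsilon$, and $a_2=1/(s-l_2)\ge\varepsilon^{-2}/C$ by Lemma 9. The event $V\le2V_*$ forces $V''\le2V_*$. The density of $(v_1,v_2)$ is at most $N/\pi$, so the density of $V$ on $[0,2V_*]$ is at most $CN/\sqrt{a_1a_2}\le C\sqrt{N\varepsilon}$. Hence $\mathbb E_{\mathbf v}\Psi\le C\sqrt\varepsilon$.

The last term of (11) is thus $\frac12\log\varepsilon+O_P(\log w)$. The second is $\log(1/\varepsilon)+O_P(\log w)$. Lemma 9 allows $Y_1(s^2)$ to be replaced by $Y_1(s_\tau^2)$, which proves the lemma. ∎

*A determinant equation.* Let $\chi_{\mathcal F}(s)=\det(s-\mathbf\Gamma_{\mathcal F})$. Jacobi's identity for complementary minors and the relation $(s-\mathbf J)^{-1}=(s+\mathbf J)/(s^2-1)$ give

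$$\chi_{\mathcal F^\perp}(s)=(s^2-1)^{M-2\dim_{\mathbb C}\mathcal F}\chi_{\mathcal F}(s).\tag{13}$$

Let $\mathbf R=(s-\mathbf\Gamma_{\mathcal E_0^\perp})^{-1}$, extended by zero on $\mathcal E_0$. Let $\mathbf q$ be the projection of $\mathbf y$ on $\mathcal E_0^\perp$. The space $\mathcal E^\perp$ is the orthogonal complement of $\mathbf q$ and $i\mathbf q$ in $\mathcal E_0^\perp$. Jacobi's identity and (13) therefore give

$$H(s):=\frac{\chi_{\mathcal E}(s)}{\chi_{\mathcal E_0}(s)}=\frac{(1-s^2)^2}{|\mathbf q|^4}\Big[\langle\mathbf y,\mathbf R\mathbf y\rangle\langle i\mathbf y,\mathbf R\,i\mathbf y\rangle-\langle\mathbf y,\mathbf R\,i\mathbf y\rangle^2\Big].$$

Fix $x>0$ and take $s=s_x=s(u)$. By (13), the eigenvalues of $\mathbf\Gamma_{\mathcal E_0^\perp}$ are the $\pm\sqrt{r_i^0}$ together with $M-2N+2$ pairs $\pm1$. Moreover $\operatorname{tr}\mathbf R\mathbf J=s\operatorname{tr}\mathbf R-2(M-N+1)$. Lemma 9 and (9) now give $\operatorname{tr}\mathbf R^2=O_P(N/\varepsilon)$ and

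$$\tfrac12\operatorname{tr}\mathbf R=-\frac{Mu}{1-u^2}+o_P(N\varepsilon),\qquad\tfrac12\operatorname{tr}\mathbf R\mathbf J=-\frac M{1-u^2}+o_P(N\varepsilon).$$

Put $\mu=|\mathbf y^T\mathbf y|$. Up to a phase,

$$\mathbf y=\sqrt{\tfrac{1+\mu}2}\,\mathbf e+i\sqrt{\tfrac{1-\mu}2}\,\mathbf e',$$

with $\mathbf e,\mathbf e'$ real and orthonormal. Real orthogonal maps preserve the coefficients and the law of $\mathcal E_0$. We may thus obtain $\mathbf e,\mathbf e'$ by orthonormalizing independent standard Gaussian vectors $\mathbf g,\mathbf g'\in\mathbb R^M$.

Consider the matrix of the form $\mathbf R$ on $(\mathbf g,\mathbf g',i\mathbf g,i\mathbf g')$, given $\mathcal E_0$. Its diagonal entries have means $\frac12\operatorname{tr}\mathbf R(\mathbf I\pm\mathbf J)$. The other entries are centered. For $\langle\mathbf g,\mathbf R\,i\mathbf g\rangle$, this holds because $\mathbf R$ and $\mathbf\Gamma_{\mathcal E_0^\perp}\mathbf R$ are symmetric while multiplication by $i$ is skew-symmetric. All variances are $O_P(N/\varepsilon)=o_P(N^2\varepsilon^2)$.

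Orthonormalization multiplies $(\mathbf g,\mathbf g')$ by $M^{-1/2}(\mathbf I+O_P(N^{-1/2}))$, and $N^{-1/2}=o(\varepsilon)$. Up to errors $o_P(\varepsilon)$, the three inner products in $H$ are therefore

$$-\frac{u+\mu}{1-u^2},\qquad-\frac{u-\mu}{1-u^2},\qquad0 .$$

Since $|\mathbf q|^2=1-1/\gamma+o_P(1)$, there is a constant $C_0>0$ such that

$$H(s_x)=\varepsilon\big[(C_0+o_P(1))(x-\tau_N)+o_P(1)\big].\tag{14}$$

*Proof of part 1.* The operator $\mathbf\Gamma_{\mathcal E_0}$ is a compression of $\mathbf\Gamma_{\mathcal E}$ of real codimension two. By interlacing, $r_i\ge r_i^0\ge r_{i+2}$, so at most two $r_i$ exceed $r_1^0$.

The following hold with probability tending to one. For fixed $x<\tau$, (14) is negative, so an odd number of the $r_i$ exceed $s_x^2$, hence exactly one. For fixed $x>\tau$, this number is even, hence zero. Thus $r_1=s_\tau^2+o_P(\varepsilon^2)$ and $(r_2,\dots,r_N)$ is regular.

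Let $Y_0$ be the function $Y$ of $r^0$. Lemmas 8 and 9, with (14), give

$$\begin{aligned}Y_1(s_{2\tau}^2)&=Y_0(s_{2\tau}^2)+\log H(s_{2\tau})-\log(s_{2\tau}^2-r_1)\\&=\tfrac12\log\varepsilon+\log\varepsilon-2\log\varepsilon+o_P(w).\end{aligned}$$

Lemmas 9 and 10 then yield $\log L=\kappa w\,p(\tau)+\frac14\log(1/\varepsilon)+o_P(w)$. Finally, $\frac14\log(1/\varepsilon)=\frac1{12}\log N-\frac1{12}\log w$.

*Proof of part 2.* For each fixed $x$, (14) gives $r_1>s_x^2$ with probability tending to one. By monotonicity and interlacing, $L$ is then at least its value at $(s_x^2,r_2^0,\dots,r_{N-1}^0,0)$. The last $N-1$ entries form a regular array, with $Y_1(s_x^2)=\frac32\log(1/\varepsilon)+o_P(w)$. Lemma 10 gives

$$\log L\ge\kappa w\,p(x)-\tfrac1{12}\log N-o_P(w).$$

Let $x\to\infty$ and use (2). ∎

## Appendix C. Proof of Proposition 2

Let $\mathbb P_0$ be the standard proper Gaussian law of $\mathbf Z$, and put $t=1-1/\gamma$. Define the alternative mixture $\mathbb P_{1,\theta}$ by (1), with $\lambda_1=\lambda$, with $\mathbf G$ Haar unitary, and with $\mathbf y$ rescaled so that $\mathbb E|y_m|^2=t$. Every component of this mixture belongs to $H_1(\varepsilon)$.

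Let $\ell$ be the density of $\mathbf y$ relative to the standard proper Gaussian law. With $\mathbf v$ uniform on the unit sphere of $\mathbb C^N$,

$$\mathcal L_\theta:=\frac{d\mathbb P_{1,\theta}}{d\mathbb P_0}=\mathbb E_{\mathbf v}\,\ell(\mathbf D_\theta^{-1}\mathbf Z\mathbf v).$$

*Step 1: a null mixture.* Set

$$\Lambda=\frac{\prod_{j=1}^N(M-j)}{\det(\mathbf Z^\dagger\mathbf Z)}.$$

It is unchanged by the phases. Under $\mathbb P_0$, the determinant is a product of independent gamma variables of shapes $M,\dots,M-N+1$. Under $\mathbb P_{1,\theta}$, the first factor is replaced by $|\mathbf y|^2$. Their inverse moments give

$$\mathbb E_0\Lambda=1,\quad\mathbb E_0\Lambda^2=t^{-1}+o(1),\quad\mathbb E_{1,\theta}\Lambda=t^{-1}+o(1),\quad\mathbb E_{1,\theta}\Lambda^2=O(1).\tag{15}$$

Since $\det(\mathbf Z^\dagger\mathbf Z)^{-1}=\pi^{-N}\int_{\mathbb C^N}e^{-|\mathbf Z\mathbf x|^2}d\mathbf x$, the law $\Lambda\,d\mathbb P_0$ is a mixture of distributions in $H_0$.

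*Step 2: truncation.* We show that

$$\mathbb P_{1,\theta}(\mathcal L_\theta>e^{a\mathcal I})\to0.\tag{16}$$

This probability does not depend on $\theta$, so take $\theta=0$. Define

$$\ell^*(\mathbf y)=\psi(\mathbf y/|\mathbf y|)\,|\mathbf y|^{-2N}\prod_{j=1}^N(M-j).$$

By (3), $\mathbb E_{\mathbf v}\ell^*(\mathbf Z\mathbf v)=\Lambda L$.

The laws with densities $\ell$ and $\ell^*$ give the same distribution to the direction of $\mathbf y$. Given the direction, $|\mathbf y|^2$ is gamma distributed under both. Under $\ell^*$, its shape is $M-N$ and its scale is 1. Under $\ell$, its shape is $M$ and its scale lies in $[t(1-\lambda),t(1+\lambda)]$, so its density is at most $CN^{-1/2}$. Under $\ell$, we also have $|\mathbf y|^2=M-N+O_P(\sqrt N)$. Stirling's formula therefore gives $\ell/\ell^*=O_P(1)$.

Let $\mathcal L'$ be the average over $\mathbf v$ of $\ell\,\mathbf 1\{\ell>\ell^*\log N\}$. Then $\mathbb E_0\mathcal L'\to0$ and $\mathcal L_0\le\Lambda L\log N+\mathcal L'$. Hence

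$$\mathbb P_{1,0}(\mathcal L_0>2\Lambda L\log N)\le2\,\mathbb E_0\mathcal L'\to0 .$$

Under $\mathbb P_{1,0}$, (15) gives $\Lambda=O_P(1)$. Also $|\mathbf y^T\mathbf y|^2/|\mathbf y|^4=\lambda^2+O_P(N^{-1/2})$, so Proposition 1 gives $\log L=(1+o_P(1))\mathcal I$. This proves (16).

*Step 3: separated phase sequences.* We show that, for large $N$ and $d=d(\theta,\theta')\ge2\sqrt\varepsilon$,

$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]\le t^{-1}(d^2-3\varepsilon)^{-1/2}.\tag{17}$$

For independent uniform $\mathbf v,\mathbf v'$, the overlap $\varrho=|\mathbf v^\dagger\mathbf v'|^2$ has density $(N-1)(1-\varrho)^{N-2}$. The argument $\varphi$ of $\mathbf v^\dagger\mathbf v'$ is uniform and independent of $\varrho$.

The real vector representing $\sqrt2\,e^{i\theta_m}y_m$ has covariance $\mathbf I+\mathbf A_m$, where

$$\mathbf A_m=-\gamma^{-1}\mathbf I+t\lambda\mathbf S_m$$

and $\mathbf S_m$ is the reflection of the plane about the axis of angle $\theta_m$. Define $\mathbf A'_m$ likewise with the angle $\theta'_m+\varphi$. Both matrices have squared Frobenius norm $2(1+t\varepsilon)/\gamma$, which is less than 1 for large $N$. A Gaussian integration in each row gives

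$$\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]=\mathbb E_{\varrho,\varphi}\prod_m\det(\mathbf I-\varrho\mathbf A_m\mathbf A'_m)^{-1/2}.$$

Expand the logarithm of the product in powers of $\varrho$. For a uniform angle $\varphi'$ independent of $\varrho$, the first coefficient is

$$\tfrac12\sum_m\operatorname{tr}\mathbf A_m\mathbf A_m'=N/\gamma+Nt(1+\varepsilon)\,\omega\cos\varphi' .$$

For $j\ge2$, since $\lim\gamma>2$,

$$\tfrac12\sum_m\big|\operatorname{tr}(\mathbf A_m\mathbf A'_m)^j\big|\le\frac{2N(1+t\varepsilon)^2}\gamma\le N-2 .$$

The product is therefore at most

$$(1-\varrho)^{-(N-2)}\exp\big\{-\varrho\,[Nt-2-Nt(1+\varepsilon)\,\omega\cos\varphi']\big\}.$$

Now $(1-2/(Nt))^2-(1+\varepsilon)^2\omega^2\ge d^2-3\varepsilon>0$ for large $N$. Integrating over $\varrho$ and then over $\varphi'$ gives the bound

$$(N-1)\big[(Nt-2)^2-N^2t^2(1+\varepsilon)^2\omega^2\big]^{-1/2},$$

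which implies (17).

*Step 4: conclusion.* Let $\bar{\mathcal L}$ be the average of $\mathcal L_\theta\mathbf 1\{\mathcal L_\theta\le e^{a\mathcal I}\}$ over the given probability on $\Theta$. The truncation bounds the contribution of pairs with $d<2\sqrt\varepsilon$, and (17) bounds the others. Thus

$$\mathbb E_0\bar{\mathcal L}^2\le\Delta+\Xi/t .$$

Let $T$ be a test of level $\alpha$, with values in $[0,1]$. By (16), its smallest power is at most $\mathbb E_0[T\bar{\mathcal L}]+o(1)$. The Cauchy–Schwarz inequality and $t>1/2$ give the first claim.

Suppose now that $\Delta\to0$ and $\Xi\to1$. By (15) and (16), $\mathbb E_0[\bar{\mathcal L}\Lambda]=t^{-1}+o(1)$. Hence $\mathbb E_0(\bar{\mathcal L}-\Lambda)^2\to0$. Step 1 gives $\mathbb E_0[T\Lambda]\le\alpha$, which proves the second claim. ∎

## References

[1] F. Chatelain, N. Le Bihan and J. H. Manton, "Asymptotic regime for impropriety tests of complex random vectors," arXiv:1904.12810.

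[2] P. J. Schreier and L. L. Scharf, *Statistical Signal Processing of Complex-Valued Data*. Cambridge University Press, 2010.

[3] P. Ciblat, P. Loubaton, E. Serpedin and G. B. Giannakis, "Performance analysis of blind carrier frequency offset estimators for noncircular transmissions through frequency-selective channels," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[4] P. Urriza, E. Rebeiz and D. Cabric, "Eigenvalue-based cyclostationary spectrum sensing using multiple antennas," arXiv:1210.8176.

[5] Z. Bao, J. Hu, G. Pan and W. Zhou, "Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case," *Ann. Statist.*, vol. 47, 2019.

[6] A. Bykhovskaya, V. Gorin and S. Sodin, "How weak are weak factors? Uniform inference for signal strength in signal plus noise models," arXiv:2507.18554.

[7] I. M. Johnstone and A. Onatski, "Testing in high-dimensional spiked models," *Ann. Statist.*, vol. 48, 2020.

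[8] H. Du, H. Hu and S. Lepsveridze, "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364.

[9] I. M. Johnstone, Y. Klochkov, A. Onatski and D. Pavlyshyn, "Spin glass to paramagnetic transition in spherical Sherrington–Kirkpatrick model with ferromagnetic interaction," arXiv:2104.07629.

[10] B. Landon, "Free energy fluctuations of the two-spin spherical SK model at critical temperature," *J. Math. Phys.*, vol. 63, 2022.

[11] P. Bourgade, K. Mody and M. Pain, "Optimal local law and central limit theorem for β-ensembles," arXiv:2103.06841.

[12] J. Kiefer and R. Schwartz, "Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems," *Ann. Math. Statist.*, vol. 36, 1965.

[13] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

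[14] I. M. Johnstone, "Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence," *Ann. Statist.*, vol. 36, 2008.
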